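\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Moment Convergence Rates in Reinforcement Learning\\ for Infinite-Dimensional Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

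\begin{document}
\maketitle

\begin{abstract}
Policies for a continuum of heterogeneous agents that share one control input can be learned on a hierarchy of finite-dimensional moment systems. Zhang and Li introduced this architecture, with a convergence theorem for its value functions and a stated rate of $N^{-1/2}$ in the number $N$ of moments. We determine the best possible rate for Lipschitz dynamics with H\"older dependence on time and action, assuming no regularity in the agent parameter. We construct one orthonormal basis and a hierarchy of closed moment systems whose value functions converge on all compact sets, and converge at the rate $N^{-\sigma}$ on the reachable set. For dynamics that are Lipschitz in time, $\sigma=3/2$ in the control-affine case, and $\sigma=1/2+1/(p+1)$ for Lipschitz dependence on a $p$-dimensional action. The bound has no logarithmic factor and does not depend on the dimension of the parameter. No representation of the value function by $N$ linear moments does better in the worst case. The closure, which reconstructs the discarded moments from the retained ones, cannot be omitted. If those moments are set to zero, the optimal worst-case rate is $(\log N)^{-\sigma}$, even in the best basis for each system.
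\end{abstract}

\section{Introduction}

Spin ensembles, neuronal populations and robot swarms consist of many agents with different dynamics, all driven by the same input. A natural model for such a population is a family of differential equations indexed by a parameter $\beta$. Its state is a function of $\beta$, so reinforcement learning (RL) for it takes place in an infinite-dimensional space. \citet{ZL} proposed to expand the state in an orthonormal basis, keep the first $N$ coefficients, called moments, and learn policies on the resulting systems for increasing $N$. Their main theorem, on moment convergence of value functions, states that the value functions of these systems converge to that of the population. From it they derive the convergence of their filtrated RL algorithm, for which they state a truncation error of order $N^{-1/2}$.

The rate of convergence decides how large a model has to be learned. The stated rate is inferred from square summability of the moments, which by itself gives no rate. There is also a deeper obstacle. A Lipschitz system can reach exponentially many nearly orthogonal states of polynomially small size, and no subspace of moderate dimension approximates them all. We show that a few well-chosen moments nevertheless determine every reachable state accurately, and that they obey an accurate closed differential equation.

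\paragraph{Our contributions.}
Suppose that the dynamics are Lipschitz in the state, H\"older of order $\tau\in[0,1]$ in time, and H\"older of order $\alpha\in(0,1]$ in a $p$-dimensional action. Set
\begin{equation}\label{eq:sigma}
\sigma=\frac12+\gamma,\qquad \gamma=\frac{\tau}{1+\kappa\tau},\qquad
\kappa=\begin{cases}0&\text{for control-affine dynamics},\\ p/\alpha&\text{otherwise.}\end{cases}
\end{equation}
Thus $\sigma>1/2$ whenever $\tau>0$, and $\sigma=3/2$ for time-invariant control-affine systems. Our results are the following.
\begin{itemize}
\item A hierarchy of closed moment systems whose value functions converge on every compact set. On the reachable set, the errors in states, costs and values are $O(N^{-\sigma})$, uniformly over policies (Theorem~\ref{thm:main}).
\item The same rate for filtrated policy search with early stopping, up to the optimization error (Corollary~\ref{cor:FRL}).
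\item A matching lower bound for all choices of $N$ linear moments and all ways of computing a value from them (Theorem~\ref{thm:lower}).
\item The sharp worst-case rate $(\log N)^{-\sigma}$ for the truncation of \citet{ZL} in the best basis. We also give a single planar ensemble on which truncation has no algebraic rate in any basis, while our closure attains $N^{-3/2}$ (Theorem~\ref{thm:plain}).
\end{itemize}
These results concern the order of the reduced model. Our basis and closure depend on the dynamics and the initial state, and the closure may store $e^{O(N)}$ reference states. We make no claim about running time.

\paragraph{Related works.}
Moment representations of ensembles were developed by \citet{NZL}. For linear ensembles with coefficients polynomial in $\beta$, \citet{Ning} bound the error of Legendre truncation. The other standard reduction samples $N$ agents, which gives a model of the same dimension as $N$ moments. For control-affine systems, \citet{MM} prove that sampling approximates the optimal value at the dimension-free rate $N^{-1/2}$. \citet{JM} and \citet{AMS} prove limit theorems at this scale. To our knowledge, $N^{-1/2}$ is the best rate previously established for nonlinear ensembles without regularity in $\beta$. For time-invariant control-affine dynamics, our theorem lowers the model order sufficient for accuracy $\eps$ from $\eps^{-2}$ to $\eps^{-2/3}$. Sampling, on the other hand, needs no prior knowledge of the system.

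Expressing discarded modes through retained ones is the idea behind nonlinear Galerkin methods \citep{MT} and nonlinear compressive reduced bases \citep{CFMS}. The closest tool to ours is due to \citet{CDPW}, who encode a compact subset of a Hilbert space by a Johnson--Lindenstrauss map of a net and decode it by a Lipschitz map. We adopt their encoder. To close a differential equation we must also control the encoder on velocities at decoded states, and this leads to a different decoder.

The entropy and the Kolmogorov widths of reachable sets have been estimated by \citet{Shi} and \citet{ZFB}, respectively. Exponents of the form $1/2+\gamma$ are familiar from the entropy of convex hulls \citep{Carl}, and our multiscale quantization of policies is in the spirit of that theory. Propagating a complexity bound along a flow by Gronwall's inequality is used for residual networks by \citet{EMW}. We localize this argument to small classes of policies, which is what carries the rate beyond $N^{-1/2}$.

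\section{Policy Learning for Ensembles through Finitely Many Moments}

This section formulates the learning problem and its finite-dimensional reductions.

\subsection{Parameterized systems on function spaces}

Let $\Omega\subset\R^d$ have finite positive Lebesgue measure, normalized so that $d\beta$ is a probability measure. Let $\cH=L^2(\Omega,\R^n)$, with norm $\|\cdot\|$. The action set $U\subset[-1,1]^p$ is compact, and $\cU$ is the set of measurable policies $u:[0,T]\to U$. Starting from $x\in\cH$ at time $t$, the ensemble evolves by
\begin{equation}\label{eq:ensemble}
\frac{d}{ds}x(s,\beta)=F(s,\beta,x(s,\beta),u(s)).
\end{equation}
Its state-value function and value function are
\[
V(t,x;u)=\int_\Omega\Big[\int_t^T r(s,x(s,\beta),u(s))\,ds+K(x(T,\beta))\Big]d\beta,
\qquad V^*(t,x)=\inf_{u\in\cU}V(t,x;u).
\]

\paragraph{Assumption S.} (Lipschitz dynamics) The map $F$ is measurable in $\beta$, continuous in $(t,x,a)$ and $L$-Lipschitz in $x\in\R^n$, and $|F(t,\beta,0,a)|\le L$.

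\paragraph{Assumption C.} (Lipschitz or quadratic costs) The functions $r$ and $K$ are continuous, and
\[
|r(t,x,a)-r(t,y,a)|+|K(x)-K(y)|\le L(1+|x|+|y|)|x-y|.
\]

\paragraph{Assumption H.} (H\"older dependence on time and action) For some $\tau\in[0,1]$ and $\alpha\in(0,1]$,
\[
|F(t,\beta,x,a)-F(s,\beta,x,b)|\le L(1+|x|)\big(|t-s|^\tau+|a-b|^\alpha\big).
\]

We use the convention $0^0=0$. Thus $\tau=0$ asks for no regularity in time beyond Assumption S, up to doubling $L$. The system is \emph{control-affine} if $F$ is defined and affine for $a\in[-1,1]^p$ and satisfies the assumptions there. For affine $F$, Assumption S implies Assumption H with a larger $L$, with $\alpha=1$ and $\tau=0$, and with $\tau=1$ if $F$ is time-invariant. In general some modulus of continuity in the action is necessary for a uniform rate (Remark~\ref{rmk:modulus}).

Put $\bar F(t,x,a)=F(t,\cdot,x(\cdot),a)\in\cH$, and let $\bar r(t,x,a)$ and $\bar K(x)$ be the integrals of the costs over $\Omega$. The map $\bar F$ is $L$-Lipschitz in $x$, is continuous by dominated convergence, and inherits Assumption H with $\|x\|$ in place of $|x|$. By the Cauchy--Schwarz inequality, $\bar r$ and $\bar K$ are Lipschitz in $x$ on bounded sets. We regard \eqref{eq:ensemble} as the equation $\dot x=\bar F(s,x,u)$ in $\cH$.

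Fix an initial state $x_0\in\cH$, and let $x^u$ be the trajectory from $(0,x_0)$ under $u$. The reachable sets are
\[
\cR(t)=\{x^u(t):u\in\cU\},\qquad \cR=\bigcup_{0\le t\le T}\cR(t).
\]
Throughout, $C$ and $c$ denote positive constants that depend only on $L,T,p,\alpha,\tau$ and a bound on $\|x_0\|$. In particular, they do not depend on $d$ or $n$. By Gronwall's inequality, $\cR$ lies in a ball of radius $C$ and every $x^u$ is $C$-Lipschitz.

\subsection{Moment closures and plain truncation}

Let $\{\Phi_k\}_{k\ge1}$ be an orthonormal basis of $L^2(\Omega,\R)$. The $k$th moment of $x\in\cH$ is $m_k=\int_\Omega\Phi_kx\,d\beta\in\R^n$. We identify $(m_1,\dots,m_N)$ with the orthogonal projection $P_Nx=\sum_{k\le N}m_k\Phi_k$, and write $\cH_N=P_N\cH$.

A \emph{closure} of order $N$ is a Lipschitz map $D_N:\cH_N\to\cH$. It defines a control system on $\cH_N\cong\R^{nN}$ and its state-value function by
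\begin{gather}
\frac{d}{ds}m(s)=P_N\bar F\big(s,D_N(m(s)),u(s)\big),\label{eq:closed}\\
\widehat V_N(t,m(t);u)=\int_t^T\bar r\big(s,D_N(m(s)),u(s)\big)ds+\bar K\big(D_N(m(T))\big).\nonumber
\end{gather}
Let $\widehat V_N^*=\inf_u\widehat V_N$. The scheme of \citet{ZL} is the case $D_N(m)=m$, which we call \emph{plain truncation}. The error on the states that can occur during learning is
\[
\err_N=\sup_{0\le t\le T}\ \sup_{x\in\cR(t)}\big|\widehat V_N^*(t,P_Nx)-V^*(t,x)\big|.
\]
Convergence without a rate holds for every small perturbation of plain truncation.

\begin{proposition}\label{prop:consistency}
Let Assumptions S and C hold, take any basis, and put $\zeta_N=\sup_m\|D_N(m)-m\|$. The solutions of \eqref{eq:ensemble} and \eqref{eq:closed} with the same policy and with $m(t)=P_Nx(t)$ satisfy
\begin{equation}\label{eq:galerkin}
\sup_{t\le s\le T}\|D_N(m(s))-x(s)\|\le e^{LT}\Big(\zeta_N+\sup_{t\le s\le T}\|x(s)-P_Nx(s)\|\Big).
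\end{equation}
The set $\cR$ is precompact. If $\zeta_N\to0$, then $\widehat V_N^*(t,P_Nx)\to V^*(t,x)$ uniformly on compact subsets of $[0,T]\times\cH$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:consistency}.
\end{proof}

\begin{remark}[Meaning of local uniformity]
The locally uniform convergence in \citet{ZL} has to be read as uniform convergence on compact sets. Take $F=0$, $r=0$, $K(x)=|x|$ and the trigonometric basis on $[0,1]$. At $x=\eps\Phi_{N+1}$, plain truncation gives the value $0$, whereas $V^*=2\sqrt2\,\eps/\pi$. Hence convergence is not uniform on any ball about the origin.
\end{remark}

\section{Reinforcement Learning via Closed Moment Systems}

In this section Assumptions S, C and H are in force. We first cover the reachable set by pieces of small radius and small Gaussian width. We then use the cover to build the basis and the closures.

\subsection{Gaussian width of reachable sets}

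For a finite-dimensional subspace $E\subset\cH$, let $g_E$ be a standard Gaussian vector in $E$. The \emph{Gaussian width} of a bounded set $S\subset\cH$ is
\[
w(S)=\sup_E\ \E\sup_{x\in S}\ip{g_E}{x}.
\]
It is the supremum of the widths of the finite subsets of $S$, and for finite $S$ it is attained by any $E\supset S$. It is homogeneous, subadditive under sums of sets, and unchanged by translation and by taking convex hulls. We use four standard facts, in which the constants are absolute \citep[Chapters 3, 5, 7 and 8]{Ver}.
\begin{itemize}
\item[(W1)] (Gaussian concentration) If $S_1,\dots,S_q$ lie in one ball of radius $R$, then
$w(\bigcup_iS_i)\le\max_iw(S_i)+R\sqrt{2\log q}$.
\item[(W2)] (Sudakov) The set $S$ is covered by at most $\exp(Cw(S)^2/\eps^2)$ balls of radius $\eps$ with centers in $S$.
\item[(W3)] (Chevet) Let $Gx=M^{-1/2}(\ip{g_l}{x})_{l\le M}$, where the $g_l$ are independent copies of $g_E$. Then
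$\E\sup_{x\in S}|Gx|\le C\big(\sup_{x\in S}\|x\|+w(S)/\sqrt M\big)$.
\item[(W4)] (Johnson--Lindenstrauss) For the same $G$ and each $x\in E$, the probability that $|Gx|<\|x\|/2$ is at most $2e^{-cM}$.
\end{itemize}

\begin{lemma}\label{lem:comparison}
Let $I\subset[0,T]$ and $A\subset[-1,1]^p$, let $S\subset\cH$ be bounded, and let $\tau'\in\{\tau,1\}$ be positive. Suppose that $\Psi:I\times S\times A\to\cH$ satisfies
\[
\|\Psi(t,x,a)-\Psi(s,y,b)\|\le L'\big(|t-s|^{\tau'}+\|x-y\|+|a-b|^\alpha\big).
\]
Then $w(\Psi(I\times S\times A))\le CL'\big((\diam I)^{\tau'}+w(S)+(\diam A)^\alpha\big)$.
\end{lemma}
\begin{proof}
We may assume that the three sets are finite. Take $E$ containing $S$ and the image of $\Psi$. Let $X$ and $Y$ be fractional Brownian fields on $\R$ and $\R^p$, independent of each other and of $g_E$, with $\E|X_t-X_s|^2=|t-s|^{2\tau'}$ and $\E|Y_a-Y_b|^2=|a-b|^{2\alpha}$. The increments of $\sqrt3L'(X_t+\ip{g_E}{x}+Y_a)$ have variances at least as large as those of $\ip{g_E}{\Psi(t,x,a)}$. By the Sudakov--Fernique inequality, its expected maximum is at least as large. Finally, $X$ and $Y$ are continuous and self-similar with stationary increments. Hence $\E\max_IX\le C(\diam I)^{\tau'}$ and $\E\max_AY\le C(\diam A)^\alpha$.
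\end{proof}

\begin{lemma}\label{lem:global}
We have $w(\cR)\le C$.
\end{lemma}
\begin{proof}
Fix a finite set $\cC\subset\cU$, and put $R_t=\{x^u(s):u\in\cC,\ s\le t\}$. This is a finite union of Lipschitz curves, so $w(R_t)<\infty$ by Lemma~\ref{lem:comparison} and (W1). For any $g=g_E$,
\[
\sup_{x\in R_t}\ip{g}{x-x_0}\le\int_0^t\max_{u\in\cC}\ip{g}{\bar F(s,x^u(s),u(s))}_+\,ds.
\]
The integrand has expectation at most $w(\{0\}\cup\bar F(s,R_s,U))$. By (W1) and Lemma~\ref{lem:comparison} with $I=\{s\}$, this is at most $C(1+w(R_s))$. Gronwall's inequality gives $w(R_T)\le C$, with $C$ independent of $\cC$.
\end{proof}

Lemma~\ref{lem:global} alone leads to the rate $N^{-1/2}$. The gain comes from grouping together policies that spend nearly the same time in each cell of a multiscale partition of time and action.

\begin{lemma}\label{lem:local}
Let $\tau>0$ and let $\ell\ge0$ be an integer. Then $\cU$ can be partitioned into at most $\exp(C2^{\ell/\gamma})$ classes such that, for every class $\cC$ and every $\bar u\in\cC$,
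\[
w\big(\{x^u(t)-x^{\bar u}(t):u\in\cC,\ 0\le t\le T\}\big)\le C2^{-\ell}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $k\ge1$ be an integer and $\eps=k^{-\sigma}$. Then $\cR$ is a union of at most $e^{Ck}$ sets $S_i$, with points $x_i\in S_i$, such that
\[
\sup_{x\in S_i}\|x-x_i\|\le\eps,\qquad w(S_i)\le C\eps\sqrt k.
\]
\end{proposition}
\begin{proof}
Note that $\eps\sqrt k=k^{-\gamma}$. We first write $\cR$ as a union of at most $e^{Ck}$ sets of width at most $Ck^{-\gamma}$. If $\tau=0$, then $\gamma=0$ and $\cR$ itself will do, by Lemma~\ref{lem:global}.

If $\tau>0$, apply Lemma~\ref{lem:local} with $\ell=\lfloor\gamma\log_2k\rfloor$, and cut $[0,T]$ into $k$ equal intervals $I$. For each class $\cC$ and each $I$, subadditivity and Lemma~\ref{lem:comparison} give
\[
w\big(\{x^u(t):u\in\cC,\ t\in I\}\big)\le C2^{-\ell}+w(x^{\bar u}(I))\le Ck^{-\gamma}+Ck^{-1}.
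\]
This suffices because $\gamma\le1$.

By (W2), each of these sets is covered by $e^{Ck}$ balls of radius $\eps$ centered in it. Its intersections with these balls are the sets $S_i$.
\end{proof}

\subsection{Moment convergence at the optimal rate}

The next lemma recovers a reachable state from $O(k)$ linear measurements. Its second estimate is what makes the closed system stable. That estimate does not follow from the first, because the operator norm of $G$ may be exponentially large in $k$.

\begin{lemma}\label{lem:decoder}
Let $k\ge1$ be an integer and $\eps=k^{-\sigma}$. There exist $M\le Ck$, a bounded linear map $G:\cH\to\R^M$, a Lipschitz map $D:\R^M\to\conv\cR$, and a function $\Lambda\ge0$ with $\int_0^T\Lambda(t)\,dt\le C$, such that
\begin{align}
\|D(\xi)-x\|&\le C\big(|\xi-Gx|+\eps\big),\label{eq:dec1}\\
\big|G\big(\bar F(t,D(\xi),a)-\bar F(t,x,a)\big)\big|&\le\Lambda(t)\big(|\xi-Gx|+\eps\big)\label{eq:dec2}
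\end{align}
for all $x\in\cR$, $\xi\in\R^M$, $t\in[0,T]$ and $a\in U$.
\end{lemma}
\begin{proof}
\emph{Test sets.} Take $S_i$ and $x_i$ from Proposition~\ref{prop:cover}. Let $\rho$ run through $\eps,2\eps,4\eps,\dots$, up to the first term that is at least $\diam\cR$. There are at most $C\log(2k)$ such radii. Put
\[
B_{i,\rho}=S_i\cup\conv\{x_j:\|x_j-x_i\|\le\rho\}.
\]
This set lies within distance $\rho$ of $x_i$, and $w(B_{i,\rho})\le C\rho\sqrt k$ by (W1). Define
\[
Z=\bigcup_i\eps^{-1}(S_i-x_i),\qquad
Z(t)=\bigcup_{i,\rho}\rho^{-1}\big\{\bar F(t,z,a)-\bar F(t,x_i,a):z\in B_{i,\rho},\ a\in U\big\}.
\]
These sets lie in the balls of radius $1$ and $L$ about the origin, and $w(Z)\le C\sqrt k$ by (W1).

To estimate $w(Z(t))$, cut $U$ into at most $C\eps^{-p/\alpha}$ sets $A$ with $(\diam A)^\alpha\le\eps$. By Lemma~\ref{lem:comparison}, the part of $Z(t)$ coming from one triple $(i,\rho,A)$ has width at most $C\rho^{-1}(\rho\sqrt k+\eps)\le C\sqrt k$. There are at most $e^{Ck}$ triples, so (W1) gives $w(Z(t))\le C\sqrt k$.

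\emph{The encoder.} Let $G$ be as in (W3), with $E=\operatorname{span}\{x_i\}$ and $M=C_1k$ for an integer constant $C_1$. If $C_1$ is large enough, (W4) and a union bound show that, with probability at least $3/4$,
\begin{equation}\label{eq:JL}
\|x_i-x_j\|\le2|G(x_i-x_j)|\quad\text{for all }i,j.
\end{equation}
Put $\lambda_*=\sup_{z\in Z}|Gz|$ and $\lambda(t)=\sup_{z\in Z(t)}|Gz|$. The latter is a supremum of continuous functions of $(t,G)$, hence measurable. By (W3), $\E[\lambda_*+\int_0^T\lambda\,dt]\le C$. By Markov's inequality we can fix a realization of $G$ that satisfies \eqref{eq:JL} and $\lambda_*+\int_0^T\lambda\,dt\le C$.

\emph{The decoder.} We average the centers whose codes are almost nearest to $\xi$:
\[
\theta_j(\xi)=\Big(\eps+\min_i|\xi-Gx_i|-|\xi-Gx_j|\Big)_+,\qquad
D(\xi)=\frac{\sum_j\theta_j(\xi)x_j}{\sum_j\theta_j(\xi)}.
\]
The finitely many $\theta_j$ are bounded and Lipschitz, and their sum is at least $\eps$. Hence $D$ is Lipschitz.

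Let $x\in S_i$ and $\omega=|\xi-Gx|$. Then $|\xi-Gx_i|\le\omega+\lambda_*\eps$. If $\theta_j(\xi)>0$, then $|\xi-Gx_j|\le\omega+(\lambda_*+1)\eps$, and \eqref{eq:JL} gives
\[
\|x_j-x_i\|\le\rho_0:=4\omega+(4\lambda_*+2)\eps.
\]
Let $\rho$ be the smallest listed radius that is at least $\min\{\rho_0,\diam\cR\}$. Then $\rho\le2\rho_0\le C(\omega+\eps)$, and both $x$ and $D(\xi)$ belong to $B_{i,\rho}$. Comparing each of them with $x_i$ bounds the left side of \eqref{eq:dec1} by $2\rho$ and that of \eqref{eq:dec2} by $2\rho\lambda(t)$. We take $\Lambda=C\lambda$.
\end{proof}

\begin{theorem}[Optimal moment convergence of value functions]\label{thm:main}
Let Assumptions S, C and H hold, let $x_0\in\cH$, and define $\sigma$ by \eqref{eq:sigma}. There exist an orthonormal basis of $L^2(\Omega,\R)$ and closures $(D_N)_{N\ge1}$, all independent of the costs, with the following properties.
\begin{itemize}
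\item[(i)] $\widehat V_N^*(t,P_Nx)\to V^*(t,x)$ uniformly on compact subsets of $[0,T]\times\cH$.
\item[(ii)] For all $N\ge1$, $t\in[0,T]$, $x\in\cR(t)$ and $u\in\cU$, the solutions of \eqref{eq:ensemble} and \eqref{eq:closed} that start from $x$ and $P_Nx$ at time $t$ satisfy
\[
\sup_{t\le s\le T}\|D_N(m(s))-x(s)\|+\big|\widehat V_N(t,P_Nx;u)-V(t,x;u)\big|\le C\Big(\frac nN\Big)^{\sigma}.
\]
In particular, $\err_N\le C(n/N)^\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The basis.} For $j=0,1,\dots$, apply Lemma~\ref{lem:decoder} with $k=2^j$. The coordinates of the map $G$ are represented by at most $C2^j$ elements of $\cH$. Let block $j$ consist of their scalar components, followed by the $(j+1)$st element of a fixed orthonormal basis of $L^2(\Omega,\R)$. Apply the Gram--Schmidt process to the blocks in order, discarding dependent functions. This gives an orthonormal basis $\{\Phi_k\}$. Blocks $0,\dots,j$ contain at most $C_2n2^j$ functions, for a constant $C_2$.

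For $N<C_2n$ we use plain truncation, and (ii) follows from \eqref{eq:galerkin} by enlarging $C$. Otherwise let $k=2^j$ be the largest power of two with $C_2nk\le N$, and take the corresponding $G,D,\Lambda$ and $\eps$. Then
\[
GP_N=G,\qquad \eps\le C(n/N)^\sigma.
\]

\emph{The rate.} First consider the closure $D\circ G$, and let $m$ be the corresponding solution of \eqref{eq:closed}. Since $x\in\cR(t)$, the trajectory $x(s)$ stays in $\cR$. Put $\omega(s)=|G(m(s)-x(s))|$. The identity $GP_N=G$ and \eqref{eq:dec2} give
\[
\omega(s)\le\int_t^s\Lambda(s')\big(\omega(s')+\eps\big)ds'.
\]
Thus $\omega\le C\eps$ by Gronwall's inequality, and \eqref{eq:dec1} yields $\|D(Gm(s))-x(s)\|\le C\eps$. Subtracting the equations for $m$ and $P_Nx$ then gives $\|m(s)-P_Nx(s)\|\le C\eps$. Consequently, for a constant $C_3$,
\begin{equation}\label{eq:clip}
\|D(Gm(s))-m(s)\|\le\bar\zeta_N:=C_3\eps+\sup_{y\in\cR}\|y-P_Ny\|.
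\end{equation}

\emph{The closure.} Let $\Pi_N$ be the metric projection of $\cH$ onto the closed ball of radius $\bar\zeta_N$ about the origin. Define the Lipschitz map
\[
D_N(m)=m+\Pi_N\big(D(Gm)-m\big).
\]
By \eqref{eq:clip}, $D_N=D\circ G$ along each trajectory considered above. By uniqueness, that trajectory is also the solution of \eqref{eq:closed} for $D_N$. This proves the state estimate in (ii). The cost estimate follows because $\bar r$ and $\bar K$ are $C$-Lipschitz on $\conv\cR$. Taking infima over $u$ bounds $\err_N$.

Finally, $\|D_N(m)-m\|\le\bar\zeta_N$ for every $m\in\cH_N$, and $\bar\zeta_N\to0$ because $\cR$ is precompact. Proposition~\ref{prop:consistency} gives (i).
\end{proof}

\subsection{Filtrated policy search with closed moment systems}

The filtrated algorithm of \citet{ZL} runs a policy search at orders $N_0<N_1<\cdots$, stops each search early, and starts the next one from its output. Theorem~\ref{thm:main} uses one basis for all orders, so the same architecture applies to our closed systems. Write $J(u)=V(0,x_0;u)$ and $\widehat J_N(u)=\widehat V_N(0,P_Nx_0;u)$. Let $u_i$ be the output at order $N_i$, let $m^{(i)}$ be its moment trajectory, and let $\eta_i=\widehat J_{N_i}(u_i)-\inf\widehat J_{N_i}$ be its optimization error.

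\begin{corollary}[Convergence rate of filtrated RL]\label{cor:FRL}
With the basis and closures of Theorem~\ref{thm:main}, each of the quantities
\[
J(u_i)-\inf J,\qquad
\sup_{l>i}\big(\widehat J_{N_l}(u_i)-\inf\widehat J_{N_l}\big),\qquad
\sup_t\big|\widehat V_{N_i}(t,m^{(i)}(t);u_i)-V^*(t,x^{u_i}(t))\big|
\]
is at most $\eta_i+C(n/N_i)^\sigma$.
\end{corollary}
\begin{proof}
The first two bounds follow from $\sup_u|\widehat J_N(u)-J(u)|\le C(n/N)^\sigma$. For the third, the state estimate in Theorem~\ref{thm:main} shows that $\widehat V_{N_i}(t,m^{(i)}(t);u_i)$ is within $C(n/N_i)^\sigma$ of $V(t,x^{u_i}(t);u_i)$. Switching from $u_i$ to an arbitrary policy at time $t$ shows that
\[
0\le V(t,x^{u_i}(t);u_i)-V^*(t,x^{u_i}(t))\le J(u_i)-\inf J.\qedhere
\]
\end{proof}

The corollary does not require an optimal policy to exist. Its second bound quantifies how good a starting point $u_i$ is for all later orders.

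\section{Limits of Moment Representations}

We now show that neither the exponent nor the use of a closure in Theorem~\ref{thm:main} can be improved upon. All examples have $\Omega=[0,1]$, $T=1$, $U=[-1,1]^p$, $\|x_0\|\le1$ and $r=0$. Their dynamics are continuous in all variables and their terminal costs are globally Lipschitz, so they also meet the hypotheses of \citet{ZL}.

Fix $p,\alpha,\tau$ and one of the two cases in \eqref{eq:sigma}. We call a family of such examples \emph{admissible} if its members satisfy Assumptions S, C and H with one constant $L=L(p,\alpha,\tau)$, and are control-affine when $\kappa=0$. We write $|\cdot|_1$ for the $\ell^1$ norm.

\begin{lemma}\label{lem:cube}
For every $k\ge1$ there exist a number $\delta$ with $ck^{-1-\gamma}\le\delta\le1/k$ and a continuous map $b:[0,1]\times U\to\R^k$ with the following properties. The map $b$ vanishes for $t\ge1/2$, is linear in $a$ if $\kappa=0$, and satisfies
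\[
|b|_1\le1,\qquad |b(t,a)-b(s,a')|_1\le C\big(|t-s|^\tau+|a-a'|^\alpha\big).
\]
For every $\xi\in[-1,1]^k$ there is a policy $u_\xi$ with $\int_0^1b(t,u_\xi(t))\,dt=\delta\xi$. The constants depend only on $p,\alpha,\tau$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cube}.
\end{proof}

Let $\mathfrak r_1,\mathfrak r_2,\dots$ be the Rademacher functions on $[0,1]$. Given finitely many of them and $\eta>0$, we denote by $\varphi_j$ continuous functions with $|\varphi_j|\le1$ that agree with $\mathfrak r_j$ outside one common set of measure at most $\eta$. Khintchine's inequality gives $\|\sum_j\xi_j\mathfrak r_j\|_{L^1}\ge|\xi|/\sqrt3$. Hence, if $\eta$ is small enough in terms of $k$,
\begin{equation}\label{eq:khin}
\Big\|\sum_{j\le k}\xi_j\varphi_j\Big\|_{L^1}\ge\frac{|\xi|}{2}\qquad\text{for all }\xi\in\R^k.
\end{equation}

\subsection{Optimality of the exponent}

\begin{theorem}[Lower bound for all moment representations]\label{thm:lower}
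There is an admissible family of scalar ensembles, one for each $N\ge1$, such that for every linear map $\mathcal L:\cH\to\R^N$, every function $\widehat V:\R^N\to\R$ and every $t\in[1/2,1]$,
\[
\sup_{x\in\cR(t)}\big|\widehat V(\mathcal Lx)-V^*(t,x)\big|\ge cN^{-\sigma}.
\]
In particular, $\err_N\ge cN^{-\sigma}$ for every basis and every closure.
\end{theorem}
\begin{proof}
Take $k=2N$, $x_0=0$, $K(x)=|x|$ and $F=\sum_{j\le k}b_j(t,a)\varphi_j(\beta)$, with \eqref{eq:khin} in force. For $t\ge1/2$ we have $V^*(t,x)=\|x\|_{L^1}$, and $\cR(t)$ contains $x_\xi=\delta\sum_j\xi_j\varphi_j$ for every $\xi\in[-1,1]^k$.

Let $\xi$ be an extreme point of the polytope $\{\xi\in[-1,1]^k:\mathcal Lx_\xi=0\}$. At most $N$ of its coordinates lie in $(-1,1)$. Otherwise the $N$ equations would have a nonzero solution supported on those coordinates, and $\xi$ would not be extreme. Hence $|\xi|\ge\sqrt N$. The reachable states $0$ and $x_\xi$ have the same image under $\mathcal L$, and their values differ by at least $\delta\sqrt N/2$. At one of them the error is at least $\delta\sqrt N/4\ge cN^{-\sigma}$.
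\end{proof}

\begin{remark}[A modulus in the action is needed]\label{rmk:modulus}
Assumptions S and C alone give no uniform rate. Take $k=5^N+1$, keep $x_0$ and $K$ as above, and let $F=\sum_{j\le k}\vartheta_j(a)\varphi_j(\beta)$. Here the $\vartheta_j$ are continuous, have disjoint supports, and have range $[-1,1]$. Then $\sum_j\xi_j\varphi_j\in\cR(1)$ whenever $|\xi|_1\le1$.

Given $\mathcal L$, equip the span of the vectors $\mathcal L\varphi_j$ with the norm whose unit ball is $\conv\{\pm\mathcal L\varphi_j\}$. By comparison of volumes, there are $i\ne j$ with $\mathcal L\varphi_i$ and $\mathcal L\varphi_j$ at distance at most $1/2$. So $\mathcal L(\varphi_i-\varphi_j)=\mathcal L\sum_l\xi'_l\varphi_l$ with $|\xi'|_1\le1/2$. The vector $\xi=(e_i-e_j-\xi')/3$ gives a reachable state in $\ker\mathcal L$. By \eqref{eq:khin} its value is at least $1/8$, so the error is at least $1/16$, whatever $N$ is.
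\end{remark}

\subsection{The rate of plain truncation}

\begin{theorem}[Logarithmic convergence without closure]\label{thm:plain}
Consider plain truncation.
\begin{itemize}
\item[(i)] Under Assumptions S, C and H, there is a basis in which $\err_N\le C(\log(2+N/n))^{-\sigma}$ for all $N$.
\item[(ii)] There is an admissible family of ensembles, one for each $N\ge2$ and with $n\le C\log N$, such that in every basis
\[
V^*(0,x_0)-\widehat V_N^*(0,P_Nx_0)\ge c(\log N)^{-\sigma}.
\]
\item[(iii)] There is a single control-affine ensemble with $n=2$ and $p=\alpha=\tau=1$, hence with $\sigma=3/2$, such that $\err_N\ge c(\log N)^{-5}$ for all $N\ge2$ in every basis.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Build the basis as in Theorem~\ref{thm:main}, now from the scalar components of the centers in Proposition~\ref{prop:cover} for $k=1,2,\dots$. The first $k$ blocks contain at most $ne^{Ck}$ functions. Hence $\sup_{x\in\cR}\|x-P_Nx\|\le k^{-\sigma}$ for $N\ge ne^{Ck}$. The claim follows from \eqref{eq:galerkin} and the Lipschitz continuity of the costs on bounded sets.

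For the lower bounds, let $P$ be the projection of $L^2(\Omega,\R)$ onto $\operatorname{span}\{\Phi_1,\dots,\Phi_N\}$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\|Pf_j\|^2\le N\qquad\text{for every orthonormal family }(f_j).
\end{equation}
Put $\chi(t)=8(t-1/2)_+$, which has integral $1$ over $[0,1]$.

(ii) Let $k=\lceil8\log(16N)\rceil$. Let $\Xi$ be a maximal subset of $\{-1,1\}^k$ with pairwise Hamming distances at least $k/4$, hence Euclidean distances at least $\sqrt k$. Hoeffding's inequality gives $|\Xi|\ge e^{k/8}\ge16N$. Assign distinct Rademacher functions $\mathfrak r_\xi$ to the points $\xi\in\Xi$, and take $\varphi_\xi$ with $\eta=10^{-3}$. With $b,\delta$ from Lemma~\ref{lem:cube} and $\varrho=\delta\sqrt k/2\le1$, define
\[
\Psi(\beta,y)=\sum_{\xi\in\Xi}\varphi_\xi(\beta)\big(\varrho-|y-\delta\xi|\big)_+,\qquad
\Psi_0(y)=\sum_{\xi\in\Xi}\big(\varrho-|y-\delta\xi|\big)_+.
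\]
The open balls of radius $\varrho$ about the points $\delta\xi$ are disjoint, so both functions are $1$-Lipschitz in $y$. The ensemble has state $(y,z,v)\in\R^k\times\R\times\R$ and starts from $(0,0,1)$. Its dynamics and cost are
\[
\dot y=b(t,u),\qquad \dot z=\chi(t)\Psi(\beta,y),\qquad \dot v=0,\qquad
K=|z|-\Psi_0(y)+32\varrho(v-1).
\]
Under any policy, $z(1,\beta)=\Psi(\beta,y(1))$. Thus the terminal cost vanishes outside the exceptional set and is at least $-\varrho$ on it. Hence $V^*(0,x_0)\ge-\eta\varrho$.

By \eqref{eq:bessel}, some $\xi\in\Xi$ has $\|P\mathfrak r_\xi\|\le1/4$. Under $u_\xi$ the truncated system ends at
\[
\hat y=(P1)\,\delta\xi,\qquad \hat z=P\,\Psi(\cdot,\hat y),\qquad \hat v=P1.
\]
Put $\theta=\|1-P1\|$, so that $\|\hat y-\delta\xi\|=2\varrho\theta$. Since $\Psi(\cdot,\delta\xi)=\varrho\varphi_\xi$ and $\Psi_0(\delta\xi)=\varrho$,
\[
\int|\hat z|\,d\beta\le\varrho\big(\tfrac14+2\sqrt\eta+2\theta\big),\qquad
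\int\Psi_0(\hat y)\,d\beta\ge\varrho(1-2\theta),\qquad
\int(\hat v-1)\,d\beta=-\theta^2.
\]
As $4\theta-32\theta^2\le1/8$, the truncated cost of $u_\xi$ is at most $\varrho(-5/8+2\sqrt\eta)$. The gap between the two optimal values is therefore at least $\varrho/2\ge ck^{-\sigma}$.

(iii) For $k\in\{2,4,8,\dots\}$ put $\Omega_k=(1/k,2/k)$. Cut the time interval $(1/(2k),1/k)$ into $k$ equal intervals $I_{k,1},\dots,I_{k,k}$. Let $b_{k,i}(t)$ be the distance from $t$ to the complement of $I_{k,i}$. Its integral is $\delta_k=1/(16k^4)$.

Let $\mathfrak r_{k,0}$ be the indicator of $\Omega_k$, and let $\mathfrak r_{k,1},\dots,\mathfrak r_{k,k}$ be Rademacher functions of that interval, extended by zero. Choose continuous $\varphi_{k,i}$, supported in $\Omega_k$ and bounded by $1$, that agree with $\mathfrak r_{k,i}$ for $0\le i\le k$ outside a set of measure $(16k)^{-2}$. Take $x_0=(0,0)$, $K(y,z)=|z|$ and
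\[
\dot y=u\sum_k\sum_{i=1}^kb_{k,i}(t)\varphi_{k,i}(\beta),\qquad
\dot z=\chi(t)\sum_k\varphi_{k,0}(\beta)\,\delta_k\sin\frac{\pi y}{2\delta_k}.
\]
Both series converge uniformly, and each has at most one nonzero term at any point. So the dynamics are continuous, affine in $u$, and Lipschitz in $(t,y)$.

Given $N$, take the smallest of these $k$ with $2^{k-1}\ge16kN$. Then $k\le C\log N$. For $S\subset\{1,\dots,k\}$ of odd size, let $u$ be the indicator of $\bigcup_{i\in S}I_{k,i}$, and put $\mathfrak w_S=\prod_{i\in S}\mathfrak r_{k,i}$. For $t\ge1/2$ we have $y=\delta_k\sum_{i\in S}\varphi_{k,i}$. Because $e^{\mathrm i\pi\mathfrak r/2}=\mathrm i\,\mathfrak r$ for $\mathfrak r=\pm1$, the final state $z_S=z(1,\cdot)$ equals $\pm\delta_k\mathfrak w_S$ outside the exceptional set. The sign depends only on $|S|$. Hence
\[
\|z_S\mp\delta_k\mathfrak w_S\|\le\frac{\delta_k}{8k}.
\]
The $2^{k-1}$ functions $\mathfrak w_S$ are orthogonal, and $\|\mathfrak w_S\|^2=\|\mathfrak w_S\|_{L^1}=1/k$. By \eqref{eq:bessel}, one of them has $\|P\mathfrak w_S\|\le1/(4k)$. For this $S$,
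\[
\err_N\ge\|z_S\|_{L^1}-\|Pz_S\|_{L^1}\ge\frac{7\delta_k}{8k}-\frac{3\delta_k}{8k}=\frac1{32k^5}.\qedhere
\]
\end{proof}

Part (iii) shows that the rate $N^{-1/2}$ stated by \citet{ZL} does not hold for plain truncation under their hypotheses, whichever basis is used. This does not conflict with the fast convergence in their simulations, where the dynamics are polynomial in $\beta$.

\section{Conclusion}

We have determined how many moments are needed for policy learning in an ensemble with no regularity in its parameter. In the worst case, order $\eps^{-1/\sigma}$ moments are necessary to represent the value function on the reachable set to accuracy $\eps$. The same number suffices for a closed moment system that reproduces the cost of every policy. Plain truncation can need exponentially many, even in the best basis. Our construction uses the model and an exponentially large cover of the reachable set. Whether closures with the optimal rate can be evaluated efficiently, or learned from data, remains open.

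\appendix

\section{Proof of Proposition \ref{prop:consistency}}\label{app:consistency}

Put $e(s)=\|D_N(m(s))-x(s)\|$. Subtracting the equations for $m$ and $P_Nx$ gives $\|m(s)-P_Nx(s)\|\le L\int_t^se$. Therefore
\[
e(s)\le\zeta_N+\|x(s)-P_Nx(s)\|+L\int_t^se(s')\,ds',
\]
and \eqref{eq:galerkin} follows from Gronwall's inequality.

Let $X\subset\cH$ be compact. Let $X_h$ be the bounded set of states that can be reached from $X$, with any starting time, within elapsed time $h$. For bounded $S$, let $\nu(S)$ be the infimum of the radii $\rho$ such that finitely many balls of radius $\rho$ cover $S$. This measure of noncompactness is subadditive under sums and unchanged by taking closed convex hulls.

Since $\bar F([0,T]\times\{x\}\times U)$ is compact for every $x$, we have $\nu(\bar F([0,T]\times S\times U))\le L\nu(S)$. With $h_0=1/(2L)$,
\[
X_{h+h_0}\subset X_h+h_0\,\overline{\conv}\big(\{0\}\cup\bar F([0,T]\times X_{h+h_0}\times U)\big).
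\]
Hence $\nu(X_{h+h_0})\le\nu(X_h)+\frac12\nu(X_{h+h_0})$. Starting from $\nu(X_0)=0$, induction shows that $X_T$ is precompact. In particular, so is $\cR$.

It follows that $\sup_{x\in X_T}\|x-P_Nx\|\to0$. If $\zeta_N\to0$, the right side of \eqref{eq:galerkin} tends to zero uniformly over starting points in $[0,T]\times X$ and over policies. The costs are Lipschitz on bounded sets, so $\widehat V_N(t,P_Nx;u)\to V(t,x;u)$ with the same uniformity. Taking infima over $u$ completes the proof.

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

\paragraph{Occupation measures.}
If $\kappa=p/\alpha$, put $A=U$ and $\mu^u(dt,da)=dt\,\delta_{u(t)}(da)$. In the control-affine case put $A=\{-1,1\}^p$ and
\[
\mu^u(dt,da)=dt\sum_{v\in A}\prod_{i=1}^p\frac{1+v_iu_i(t)}2\,\delta_v(da).
\]
The probability measure on $A$ in this formula has mean $u(t)$. So in both cases the time marginal of $\mu^u$ is Lebesgue measure, and
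\[
x^u(t)=x_0+\int_{[0,t]\times A}\bar F(s,x^u(s),a)\,d\mu^u.
\]
Endpoints of time intervals carry no mass and will be ignored.

\paragraph{Classes of policies.}
For $j\ge0$, cut $[0,T]$ into $2^{\lceil j/\tau\rceil}$ equal intervals. Their length is $h_j\le T2^{-j/\tau}\le T2^{-j}$. Partition $A$ by the dyadic subcubes of $[-1,1]^p$ of side $2^{1-\lceil j/\alpha\rceil}$, discarding empty pieces. The products of intervals and pieces form nested partitions $\cQ_j$ of $[0,T]\times A$. Since $1/\gamma=1/\tau+\kappa$, their sizes satisfy
\[
q_j:=|\cQ_j|\le2^{p+1}2^{j/\gamma}.
\]

For $0\le j\le\ell$ put $\eps_j=T4^{j-\ell}/q_j$. Two policies belong to the same class if they give the same integers $\lfloor\mu^u(Q)/\eps_j\rfloor$ for all $Q\in\cQ_j$ and all $j\le\ell$. At level $j$ these are $q_j$ nonnegative integers with sum at most $q_j4^{\ell-j}$. There are at most $(e(1+4^{\ell-j}))^{q_j}$ such vectors. The logarithm of the number of classes is therefore at most
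\[
\sum_{j\le\ell}2(\ell-j+1)q_j\le C2^{\ell/\gamma}.
\]

Fix a class and a policy $\bar u$ in it, and write $\bar x=x^{\bar u}$ and $\bar\mu=\mu^{\bar u}$. It suffices to prove the bound for each finite subset $\cC\ni\bar u$ of the class. For $u\in\cC$ put $y^u=x^u-\bar x$ and $\nu^u=\mu^u-\bar\mu$, so that
\begin{equation}\label{eq:mass}
|\nu^u(Q)|\le\eps_j\qquad(Q\in\cQ_j,\ j\le\ell).
\end{equation}
Define $f(s,a)=\bar F(s,\bar x(s),a)$ and $\Delta(s,y,a)=\bar F(s,\bar x(s)+y,a)-f(s,a)$. Then
\begin{equation}\label{eq:split}
y^u(t)=\int_{[0,t]\times A}f\,d\nu^u+\int_{[0,t]\times A}\Delta(s,y^u(s),a)\,d\mu^u.
\end{equation}
The curve $\bar x$ is bounded and Lipschitz. Hence $f$, and $\Delta$ restricted to $y\in\cR-\cR$, satisfy the hypothesis of Lemma~\ref{lem:comparison} with $\tau'=\tau$ and $L'\le C$. Fix $g=g_E$.

\paragraph{The first integral.}
Put $\phi=\ip{g}{f}$, and write $\osc_Q\phi=\sup_Q\phi-\inf_Q\phi$. Lemma~\ref{lem:comparison} and the boundedness of $f$ give
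\begin{equation}\label{eq:osc}
\E\|\phi\|_\infty\le C,\qquad \E\osc_Q\phi\le C2^{-j}\quad(Q\in\cQ_j).
\end{equation}
Choose a point $z_Q$ in each cell. Given $t$, let $t_j$ be the largest grid point of level $j$ that does not exceed $t$. Let $\psi_j$ equal $\phi(z_Q)$ on each cell $Q\in\cQ_j$ to the left of $t_j$, and zero elsewhere. Then
\[
\phi\,\mathbf 1_{[0,t]\times A}=\psi_0+\sum_{j=1}^\ell(\psi_j-\psi_{j-1})+\big(\phi\,\mathbf 1_{[0,t]\times A}-\psi_\ell\big).
\]
The function $\psi_0$ is constant and $\nu^u$ has total mass zero, so $\int\psi_0\,d\nu^u=0$.

The difference $\psi_j-\psi_{j-1}$ is constant on each $Q\in\cQ_j$. To the left of $t_{j-1}$ its absolute value is at most $\osc_{Q'}\phi$, where $Q'\in\cQ_{j-1}$ is the parent of $Q$. Between $t_{j-1}$ and $t_j$ it is at most $\|\phi\|_\infty$, and this region contains at most $q_jh_{j-1}/T$ cells. Elsewhere it vanishes. By \eqref{eq:mass},
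\[
\Big|\int(\psi_j-\psi_{j-1})\,d\nu^u\Big|\le\eps_j\sum_{Q\in\cQ_j}\osc_{Q'}\phi+4^{j-\ell}h_{j-1}\|\phi\|_\infty.
\]
The right side does not depend on $u$ or $t$. By \eqref{eq:osc}, its expectation is at most $C2^{j-2\ell}$.

Since $\mu^u(Q)\le\bar\mu(Q)+\eps_\ell$ for $Q\in\cQ_\ell$, the last term satisfies
\[
\Big|\int\big(\phi\,\mathbf 1_{[0,t]\times A}-\psi_\ell\big)d\nu^u\Big|
\le\sum_{Q\in\cQ_\ell}\big(2\bar\mu(Q)+\eps_\ell\big)\osc_Q\phi+2h_\ell\|\phi\|_\infty.
\]
The weights in the sum add up to $3T$, so the right side has expectation at most $C2^{-\ell}$. Summing over the levels gives
\begin{equation}\label{eq:first}
\E\sup_{u\in\cC,\ t\le T}\Big|\int_{[0,t]\times A}\phi\,d\nu^u\Big|\le C2^{-\ell}.
\end{equation}

\paragraph{The second integral.}
Let $I_1,I_2,\dots$ be the time intervals of level $\ell$, in order. Put
\[
Y_i=\{y^u(t):u\in\cC,\ t\le ih_\ell\},\qquad W_i=w(Y_i).
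\]
Then $0\in Y_i$, and $W_i\le2w(\cR)\le C$ by Lemma~\ref{lem:global}. For a cell $Q\in\cQ_\ell$ contained in $I_l\times A$, let
\[
\Gamma_Q=\sup\big\{\ip{g}{\Delta(s,y,a)}:(s,a)\in Q,\ y\in Y_l\big\}.
\]
We have $\Gamma_Q\ge0$ because $\Delta(s,0,a)=0$. By Lemma~\ref{lem:comparison}, $\E\Gamma_Q\le C(W_l+2^{-\ell})$. For all $u\in\cC$ and $t\le ih_\ell$,
\[
\int_{[0,t]\times A}\ip{g}{\Delta(s,y^u(s),a)}\,d\mu^u
\le\sum_{l\le i}\ \sum_{Q\subset I_l\times A}\big(\bar\mu(Q)+\eps_\ell\big)\Gamma_Q.
\]
The weights in each inner sum are deterministic and add up to $2h_\ell$. Combine this with \eqref{eq:split} and \eqref{eq:first}, and take the supremum over $E$. For a constant $C_4$ we obtain
\[
W_i\le C2^{-\ell}+C_4h_\ell\sum_{l\le i}W_l.
\]
If $C_4h_\ell\le1/2$, we absorb the term $l=i$ into the left side. The discrete Gronwall inequality then gives $W_i\le2Ce^{2C_4T}2^{-\ell}$ for all $i$. Otherwise $2^{-\ell}\ge h_\ell/T>1/(2C_4T)$, and the bound $W_i\le C$ already suffices. Taking $i=T/h_\ell$ proves the lemma.

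\section{Proof of Lemma \ref{lem:cube}}\label{app:cube}

If $\kappa=0$ or $\tau=0$, then $\gamma=\tau$. In this case put $k_1=k$ and $k_2=1$, and let $\vartheta_A(a)=a_1$ for the single cube $A=U$.

Otherwise put $k_1=\lceil k^{\gamma/\tau}\rceil$ and $k_2=\lceil k^{\gamma/\alpha}\rceil$, and cut $U$ into $k_2^p$ equal cubes $A$. For each of them choose a $Ck_2$-Lipschitz function $\vartheta_A$ with range $[-1,1]$ that vanishes outside the interior of $A$. In both cases
\[
k\le k_1k_2^p\le2^{p+1}k,\qquad k_1^\tau\le2k^\gamma,\qquad k_2^\alpha\le2k^\gamma.
\]

Cut $[0,1/2]$ into $k_1$ equal intervals $I$, and let $\varsigma_I$ be the tent function of height $1$ on $I$. Put
\[
b_{I,A}(t,a)=k^{-\gamma}\varsigma_I(t)\vartheta_A(a).
\]
At each point at most one of these functions is nonzero. Each is bounded by $1$ and satisfies
\begin{align*}
|b_{I,A}(t,a)-b_{I,A}(s,a')|&\le k^{-\gamma}\big(\min\{1,4k_1|t-s|\}+\min\{2,Ck_2|a-a'|\}\big)\\
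&\le C\big(|t-s|^\tau+|a-a'|^\alpha\big).
\end{align*}
Let $b$ consist of any $k$ of them. The stated bounds follow, since the difference of two values of $b$ has at most two nonzero coordinates.

Finally, let numbers $\xi_{I,A}\in[-1,1]$ be given, with zero for the unused pairs. Cut each $I$ into $k_2^p$ subintervals on which $\varsigma_I$ has equal integrals, one for each cube $A$. On the subinterval assigned to $A$, play an action $a\in A$ with $\vartheta_A(a)=\xi_{I,A}$. Since $\int\varsigma_I\,dt=1/(4k_1)$, this policy gives $\int_0^1b_{I,A}(t,u(t))\,dt=\delta\xi_{I,A}$ with $\delta=k^{-\gamma}/(4k_1k_2^p)$. This number lies in the required range.

\end{document}
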